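# Testing Single Index Models with Fewer Labels than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a single index model $f(\langle w,x\rangle)$ in $\mathbb R^d$ takes at least order $d$ labels. We ask how many labels it takes to find out whether the model fits. The data matrix is known and arbitrary, the labels are bounded but otherwise arbitrary, the index has bounded root mean square, and the accuracy is fixed.

We prove that $o(d)$ labels always suffice for a Lipschitz link if and only if the link is monotone. For monotone links, known or unknown, $d/\log^{(k)}d$ uniformly sampled labels are enough, where $\log^{(k)}$ is the $k$-fold logarithm and $k$ depends on the accuracy and the two bounds. The iterated logarithm is necessary: for every $k$ there is a fixed accuracy at which testing a ReLU takes $d/\log^{(k)}d$ labels, even adaptively. For an unknown bi-Lipschitz link, $O(\sqrt d)$ labels suffice to approximate the optimal loss and to select a near-optimal link. All bounds concern labels, not running time.

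**Keywords:** active learning, single index models, property testing, leverage scores

## 1. Introduction

A single index model applies a scalar link $f$ to a linear function $\langle w,x\rangle$. In scientific computing such models stand in for quantities whose evaluation requires solving a differential equation, so the main cost is the number of labels.

Gajjar, Xu, Hegde and Musco (2023b), improving on Gajjar et al. (2023a), showed that $\tilde O(d)$ labels suffice to fit a model with a known Lipschitz link, for any data matrix and under adversarial noise. Later work reached near-linear bounds for unknown links (Gajjar et al., 2024) and for approximation factor $1+\varepsilon$ (Li and Tai, 2025; In et al., 2026). The linear dependence on $d$ cannot be improved, because the output has $d$ free parameters.

These guarantees compare the fitted model with the best one. They do not say whether the best one is any good, which a user would like to know before paying for $d$ solves. The optimal loss is a single number, so counting parameters gives no lower bound for estimating it.

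For linear regression with known covariance, about $\sqrt d$ labels are enough (Dicker, 2014; Kong and Valiant, 2018). Similar savings are known under Gaussian data for logistic models (Kong and Valiant, 2018) and for testing halfspaces (Balcan et al., 2012). Blum and Hu (2018) study tolerant testing with label queries. We know of no earlier $o(d)$ bound for a link such as the ReLU on an arbitrary data matrix.

### 1.1 Contribution

**Problem 1.** *We are given $X\in\mathbb R^{n\times d}$, a class $\mathcal F$ of links, and query access to $y\in[-B,B]^n$. How many entries of $y$ must be read to decide whether $y$ is close to $f(Xw)$ for some $f\in\mathcal F$ and some $w$ with $Xw$ of bounded size?*

At fixed accuracy we obtain the following.

- **Bi-Lipschitz links, even unknown:** $O(\sqrt d)$ labels suffice.
- **Monotone links, even unknown:** $d/\log^{(k)}d$ labels suffice for some $k$. For the ReLU, no single $k$ works at every accuracy.
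- **Any non-monotone link, or an unknown Lipschitz link:** $\Omega(d)$ labels are necessary at some fixed accuracy.

The second item is the main result. It shows that testing a monotone model is always cheaper than fitting it, and that the saving can be smaller than any fixed iterate of the logarithm.

**Organization.** Sections 2 and 3 fix the notation and the problem. Section 4 states the theorems and explains the methods. The appendices contain the proofs.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. On $\mathbb R^n$ we put $\langle u,v\rangle_n=\langle u,v\rangle/n$ and $\|v\|_n^2=\langle v,v\rangle_n$, and $\operatorname{avg}(v)$ is the mean of the entries. Scalar functions act entrywise, and $t_+=\max(t,0)$.

The column space of $X$ is $\mathcal V$, and $P$ is the orthogonal projection onto it. The leverage scores $\tau_j=P_{jj}$ satisfy $\sum_j\tau_j\le d$, and $|v_j|\le\sqrt{\tau_j}\,\|v\|$ for $v\in\mathcal V$.

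The $k$-fold iterates of $\exp$ and $\log$ are $\exp^{(k)}$ and $\log^{(k)}$. The letter $g$ denotes a standard Gaussian vector, and $H_sF(z)=\mathbb EF(z+\sqrt s\,g)$. The letter $C$ denotes absolute constants.

## 3. Preliminaries

### 3.1 Assumptions on the function class

Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions with $f(0)=0$. Other Lipschitz constants reduce to this case by rescaling $w$. Let $\mathrm{Mon}\subset\mathrm{Lip}$ consist of the nondecreasing links, and $\mathrm{Bi}_\kappa\subset\mathrm{Mon}$ of those whose difference quotients lie in $[1/\kappa,1]$. A nonincreasing link defines the same models as the nondecreasing link $t\mapsto f(-t)$.

### 3.2 Accuracy goal

For $0<R\le\infty$, put

$$\mathsf{OPT}_R(\mathcal F)=\inf\big\{\|f(u)-y\|_n^2:\ f\in\mathcal F,\ u\in\mathcal V,\ \|u\|_n\le R\big\}.$$

The radius $R$ plays the role of $\|Xw^\star\|$ in the additive error of the fitting guarantees. A bound on the labels is unavoidable here, since one huge label could otherwise decide the loss and would take $\Omega(n)$ queries to find.

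**Definition 2** (Test). *An $(R,B,\varepsilon)$-test for $\mathcal F$ is a randomized, possibly adaptive, query algorithm with the following property. For every $n$, $X\in\mathbb R^{n\times d}$ and $y\in[-B,B]^n$, with probability at least $2/3$, it accepts if $\mathsf{OPT}_R(\mathcal F)=0$ and rejects if $\mathsf{OPT}_R(\mathcal F)\ge\varepsilon$.*

Our lower bounds hold for this weak task. Our algorithms do more, since they approximate the optimal loss for every $y$.

### 3.3 Subsampled labels

Our algorithms read the labels of uniformly random rows. The next lemma turns missing labels into Gaussian noise.

**Lemma 3.** *Let $z\in[-B,B]^N$. One can sample $z+\sqrt s\,g$ exactly while reading each entry of $z$ independently with probability at most $B/\sqrt s$.*

**Proof.** Let $\phi$ be the $N(0,s)$ density. Then $\phi(t-z_i)\ge\phi(|t|+B)$, and the right side has integral $1-p$ with $p\le B/\sqrt s$. With probability $1-p$, sample from its normalization. Otherwise read $z_i$ and sample from the normalized difference. ∎

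## 4. Main results

### 4.1 Warm up: The case of bi-Lipschitz $f$

**Theorem 4.** *Let $y\in[-B,B]^n$ and $\eta=\varepsilon/(\kappa B)^2\le1$. From $O(\sqrt d/\eta+1/\eta^2)$ labels one can compute $\hat E\in\mathbb R$ and $\hat f\in\mathrm{Bi}_\kappa$ such that, with probability at least $0.99$, both $\hat E$ and $\mathsf{OPT}_\infty(\{\hat f\})$ lie in*

$$\big[\mathsf{OPT}_\infty(\mathrm{Bi}_\kappa)-\varepsilon,\ \ \kappa^2\,\mathsf{OPT}_\infty(\mathrm{Bi}_\kappa)+\varepsilon\big].$$

The link can therefore be chosen long before the weights can be learned.

**Near-optimality.** Take $\kappa=1$ and $\mathcal V=\{(u,Qu)\}$, with $Q$ the orthogonal Hadamard matrix. For $y=(a,b)\in\{\pm1\}^{2d}$ the optimal loss is $(1-\langle a,Qb\rangle/d)/2$. Estimating it within $0.1$ solves the Forrelation problem, which takes $\Omega(\sqrt d/\log d)$ queries (Aaronson and Ambainis, 2015).

**Proof technique.** We transform the response, as in Breiman and Friedman (1985), and apply the quadratic estimator known from linear regression.

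### 4.2 The case of monotone $f$

A link with a flat piece cannot be inverted, and the answer changes.

**Theorem 5.** *For all finite $R,B,\varepsilon>0$ there are $k$ and $d_0$ such that the following holds. Let $\mathcal F=\mathrm{Mon}$, or $\mathcal F=\{f\}$ with $f\in\mathrm{Mon}$. For $d\ge d_0$, every $X\in\mathbb R^{n\times d}$ and every $y\in[-B,B]^n$, a non-adaptive algorithm reads at most $d/\log^{(k)}d$ labels and returns $\hat E$ such that, with probability at least $0.99$,*

$$\mathsf{OPT}_R(\mathcal F)-\varepsilon\ \le\ \hat E\ \le\ 2\,\mathsf{OPT}_R(\mathcal F)+4R\sqrt{\mathsf{OPT}_R(\mathcal F)}+\varepsilon .$$

**Theorem 6.** *For every $k\ge1$ there is $\varepsilon>0$ such that, for all large $d$, every $(1,1,\varepsilon)$-test for the link $t\mapsto t_+$ reads at least $d/\log^{(k)}d$ labels. This holds even if the test only has to reject when $\mathsf{OPT}_\infty\ge\varepsilon$.*

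**Proof technique.** For a monotone link, a constant number of iterations in the style of Kakade et al. (2011) would give a good fit if $Py$ were known. With $o(d)$ labels, our estimate of $Py$ carries noise much larger than the signal. We therefore seek estimates of the iterates that have small bias, and we tolerate large noise.

Approximating a nonlinearity by something that can be estimated without bias goes back to Lepski et al. (1999), and one nonlinearity typically allows a logarithmic saving (see also Valiant and Valiant, 2011). The new difficulty is composition. After one step the noise has an unknown, non-Gaussian law, and the next projection can concentrate a small bias on a few rows. Lemma 10 gives a class of exactly unbiased estimators that is closed under these steps, up to an arbitrarily small error and with dimension-free bounds. The leverage scores set the resolution used on each row.

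For the lower bound we hide numbers in the fractional parts of heavy-tailed variables. Repeating this through expanders gives an encoding that resists $d/\log^{(k)}d$ queries, yet can be decoded by a constant number of Lipschitz steps. The data matrix then enforces the decoder through linear inequalities.

### 4.3 The case of non-monotone $f$

**Theorem 7.** *Let $\mathcal F=\mathrm{Lip}$, or $\mathcal F=\{f\}$ with $f\in\mathrm{Lip}$ not monotone. There are $R,B,\varepsilon,c>0$ such that, for all large $d$, every $(R,B,\varepsilon)$-test for $\mathcal F$ reads at least $cd$ labels.*

The proof reduces from the parity systems of Bogdanov et al. (2002). Together, Theorems 5 and 7 give a dichotomy.

**Corollary 8.** *A link $f\in\mathrm{Lip}$ has $(R,B,\varepsilon)$-tests using $o(d)$ labels for all fixed finite $R,B,\varepsilon>0$ if and only if $f$ is monotone.*

## 5. Conclusion

With arbitrary data and bounded labels, monotonicity decides whether testing a single index model is cheaper than fitting it. The saving is quadratic for bi-Lipschitz links and an iterated logarithm for the ReLU.

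Theorem 5 is asymptotic, and its constants are far too large for practice. Our bounds do not determine how $k$ grows with $1/\varepsilon$. We also leave open whether the square root in Theorem 5 can be replaced by a constant multiple of the optimal loss.

## Appendix A. Preliminaries

We use five standard facts.

**(F1)** If $F$ is real and $K$-Lipschitz, then $\xi=F(g)-\mathbb EF(g)$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2K^2/2}$ and $\mathbb E\xi^2\le K^2$ (Gaussian concentration; see Vershynin, 2018).

**(F2)** For all $r\ge3$ and $p\ge1$ there is an $r$-regular bipartite multigraph with $p$ vertices per side whose nontrivial singular values are at most $2\sqrt r$ (Marcus et al., 2018).

**(F3)** For every $\gamma>0$ there is $K$ such that, for each $p$, some $E\in\mathbb R^{Kp\times p}$ has $\|E\|\le C\sqrt{Kp}$ and $\|x\|\le\operatorname{avg}|Ex|\le(1+\gamma)\|x\|$ for all $x$. A scaled Gaussian matrix works (Figiel et al., 1977).

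**(F4)** For every integer $K\ge1$ there is $c>0$ such that, for large $N$, some $0/1$ matrix of size $KN\times N$ has three ones per row, $O_K(1)$ ones per column, and any $cN$ rows independent over $\mathbb F_2$ (Bogdanov et al., 2002).

**(F5)** Clipping a link to $[-B,B]$ does not increase its loss. The clipped links of $\mathrm{Mon}$, or of $\mathrm{Lip}$, have a finite subset depending only on $R,B,\gamma$ with the following property: each clipped $f$ has an $\tilde f$ in it with $\|f(u)-\tilde f(u)\|_n\le\gamma$ whenever $\|u\|_n\le R$. To see this, take a uniform net on $[-T,T]$ and note that at most a fraction $R^2/T^2$ of the entries of $u$ lie outside that interval.

## Appendix B. Proof of Theorem 4

For $f\in\mathrm{Bi}_\kappa$, the inverse $\varphi=f^{-1}$ has slopes in $[1,\kappa]$. Hence $|f(t)-y_j|\le|t-\varphi(y_j)|\le\kappa|f(t)-y_j|$. With $Q(a,b)=\langle a,(I-P)b\rangle_n$, minimizing over $\mathcal V$ gives

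$$\mathsf{OPT}_\infty(\{f\})\le Q(\varphi(y),\varphi(y))\le\kappa^2\,\mathsf{OPT}_\infty(\{f\}).\tag{1}$$

Draw independent uniform indices $i_1,\dots,i_m,j_1,\dots,j_m$, and set

$$\hat Q(a,b)=\frac1m\sum_{\ell}a_{i_\ell}b_{i_\ell}-\frac n{m^2}\sum_{\ell,\ell'}P_{i_\ell j_{\ell'}}a_{i_\ell}b_{j_{\ell'}}.$$

This is unbiased for $Q(a,b)$. For $a,b\in[-1,1]^n$, the variable $nP_{ij}a_ib_j$ has second moment at most $\|P\|_F^2\le d$. Its conditional means $a_i(Pb)_i$ and $b_j(Pa)_j$ have second moment at most $1$. So $\mathbb E|\hat Q-Q|(a,b)\le C(m^{-1/2}+\sqrt d/m)$.

Now $\varphi(y)=\int_{-B}^B\varphi'(t)a^t\,dt$, where $a^t_j=\mathbf 1[0<t<y_j]-\mathbf 1[y_j<t<0]$. By bilinearity,

$$\mathbb E\sup_\varphi|\hat Q-Q|(\varphi(y),\varphi(y))\le C\kappa^2B^2\big(m^{-1/2}+\sqrt d/m\big).$$

For the stated number of labels, the supremum is at most $\varepsilon/2$ with probability $0.99$. Minimize $\hat Q(\varphi(y),\varphi(y))$ over $\varphi$, and return the minimum value and the inverse of a minimizer. The claim follows from (1). ∎

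## Appendix C. Proof of Theorem 5

In this appendix, a map $v:\mathbb R^N\to\mathbb R^n$ is called $K$-Lipschitz if $\sqrt d\,\|v(z)-v(z')\|_n\le K\|z-z'\|$.

**Definition 9.** *A map $v$ is $h$-tame if it comes with maps $(v_s)_{s\ge0}$ such that $v_0=v$, $H_tv_{s+t}=v_s$ for all $s,t\ge0$, and each $v_s$ is $\exp^{(h)}(s)$-Lipschitz.*

Thus $v_s(z+\sqrt s\,g)$ is an unbiased estimate of $v(z)$ at every noise level. Each $v_s$ is smooth, being a Gaussian convolution. A $1$-Lipschitz linear map is $1$-tame, with $v_s=v$. Applying $P$ or a scalar in $[0,1]$ preserves $h$-tameness, and a sum of two $h$-tame maps is $(h+1)$-tame.

**Lemma 10** (Closure under nonlinearities). *For every $h\ge1$ and $\delta\in(0,1)$ there is $h'$, depending on nothing else, such that the following holds. Let $v$ be $h$-tame with every $v_s$ taking values in $\mathcal V$, and let $\sigma\in\mathrm{Lip}$. Then some $h'$-tame $v'$ satisfies $\|v'(z)-\sigma(v(z))\|_n\le\delta$ for all $z$.*

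The lemma is proved in Appendix C.1. We first deduce the theorem.

**Step 1: finitely many candidate fits.** Let $f\in\mathrm{Mon}$ and $\lambda>0$. By monotonicity, $\sigma(t)=t-f(t)$ belongs to $\mathrm{Lip}$. So

$$u\mapsto\frac{P\sigma(u)+Py}{1+\lambda}\tag{2}$$

is a contraction of $\mathcal V$ with factor $1/(1+\lambda)$. Its fixed point $u_\lambda$ satisfies $P(f(u_\lambda)-y)+\lambda u_\lambda=0$.

Pairing this equation with $u_\lambda$ gives $\|u_\lambda\|_n\le B/\lambda$. Subtracting two such equations and pairing with $u_\lambda-u_{\lambda'}$ gives $\|u_\lambda-u_{\lambda'}\|_n\le B|\lambda-\lambda'|/\lambda_0^2$ for $\lambda,\lambda'\ge\lambda_0$.

Fix a small $\lambda_0<B/R$. Take $\lambda=\lambda_0$ if $\|u_{\lambda_0}\|_n\le R$. Otherwise take $\lambda\in[\lambda_0,B/R]$ with $\|u_\lambda\|_n=R$. Let $u^\star$ attain $\mathsf{OPT}=\mathsf{OPT}_R(\{f\})$. In the second case $\langle u_\lambda,u_\lambda-u^\star\rangle_n\ge0$, so in both cases

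$$\begin{aligned}\|f(u_\lambda)-f(u^\star)\|_n^2&\le\langle f(u_\lambda)-f(u^\star),\,u_\lambda-u^\star\rangle_n\\&=\langle y-f(u^\star)-\lambda u_\lambda,\,u_\lambda-u^\star\rangle_n\le2R\sqrt{\mathsf{OPT}}+2\lambda_0R^2.\end{aligned}$$

The loss of $u_\lambda$ is therefore at most $2\,\mathsf{OPT}+4R\sqrt{\mathsf{OPT}}+4\lambda_0R^2$.

Fix a small $\gamma$. Let $\lambda$ range over a grid in $[\lambda_0,B/R]$ of spacing $\gamma\lambda_0^2/B$. If $\mathcal F=\mathrm{Mon}$, also let $f$ range over the set in (F5). Suppose that for each of these finitely many pairs we can estimate $\|u_\lambda\|_n$ and $\|f(u_\lambda)-y\|_n$ within $\gamma$.

Return the least estimated loss among the pairs whose estimated norm is at most $R+2\gamma$. A grid point next to the $\lambda$ chosen above qualifies, which gives the upper bound in the theorem. Every qualifying $u_\lambda$ is within $3\gamma$ of the ball of radius $R$, which gives the lower bound. The remaining errors are below $\varepsilon$ once $\lambda_0$ and $\gamma$ are small. It remains to produce the estimates.

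**Step 2: reduction to $O(d)$ unread labels.** Let $\delta$ be small and $N=\lceil d/\delta^2\rceil$. Draw uniform indices $j_1,\dots,j_N$, and put $y'=(y_{j_i})_i$ without reading it. Define

$$Az=\frac nN\sum_iz_iPe_{j_i},\qquad \Sigma=\frac NnAA^\top .$$

Then $\mathbb E\|Ay'-Py\|_n^2\le B^2d/N$ and $\mathbb E\Sigma=P$. Let $\Pi$ be the spectral projection of $\Sigma$ for the interval $[0,\delta^{-2}]$. Since $I-\Pi\preceq\delta^2\Sigma$,

$$\mathbb E\|\Pi Ay'-Py\|_n^2\le2B^2\delta^2.$$

Condition on indices for which $\|\Pi Ay'-Py\|_n\le20B\delta$, an event of probability at least $0.995$. The map $\Pi A$ takes values in $\mathcal V$, and $\|\Pi A\|^2\le n/(N\delta^2)\le n/d$. So it is $1$-tame.

**Step 3: tame iterates.** Run (2) for $T$ steps from $0$, with $Py$ replaced by $\Pi Az$. Replace each application of $\sigma$ by the approximation in Lemma 10. The result is a tame map $v$, and by contraction

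$$\|v(y')-u_\lambda\|_n\le\frac{B(1+\lambda)^{-T}+\delta+20B\delta}{\lambda}.$$

One more use of the lemma gives a tame $v'$ within $\delta$ of $f(v)$. Choose $T$ and $\delta$ so that $v(y')$ and $v'(y')$ are within $\gamma/2$ of $u_\lambda$ and $f(u_\lambda)$. All these maps are $h$-tame for some $h=h(R,B,\varepsilon)$.

**Step 4: estimation.** Put $s=\log^{(h+1)}d$, so that $v_s$ and $v'_s$ are $(\log d)$-Lipschitz. Use Lemma 3 to draw two independent copies $Y,\bar Y$ of $y'+\sqrt s\,g$. The vector $v_s(Y)$ has mean $v(y')$. The Lipschitz bound and (F1) give

$$\mathbb E\|v_s(Y)\|_n^2=O(\log^3d),\qquad \operatorname{Var}\langle a,v_s(Y)\rangle_n\le\frac{\log^3d}{d}\|a\|_n^2\quad\text{for every }a.$$

The same bounds hold for $v'$. Hence $\langle v_s(Y),v_s(\bar Y)\rangle_n$ has mean $\|v(y')\|_n^2$ and variance $o(1)$, and likewise for $v'$.

Next read $\lceil\sqrt d\rceil$ fresh uniform labels $y_j$, and average $y_j^2$ and $y_j\,v'_s(Y)_j$ over them. These averages have means $\|y\|_n^2$ and $\langle y,v'(y')\rangle_n$, and variances $o(1)$.

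We thus know $\|v(y')\|_n$ and $\|v'(y')-y\|_n$ within $\gamma/2$ for all pairs, with probability $1-o(1)$. The expected number of labels is $O(d/\sqrt s+\sqrt d)=o(d/\log^{(h+2)}d)$. Markov's inequality gives the theorem with $k=h+2$. ∎

### C.1 Proof of Lemma 10

On rows with $\tau_j=0$, put $v'_j=0$. On the other rows, measure coordinate $j$ in units of $\omega_j=\sqrt{n\tau_j/d}$. This change of units has three effects.

- The squared norm $d\|x\|_n^2$ becomes $\sum_j\tau_jx_j^2$.
- Each coordinate of $v_s$ becomes an $\exp^{(h)}(s)$-Lipschitz real function, because $v_s$ takes values in $\mathcal V$.
- The function $\sigma$ becomes $\sigma_j(t)=\sigma(\omega_jt)/\omega_j$, which is still $1$-Lipschitz.

Since $\sum_j\tau_j\le d$, it suffices to achieve error $\delta$ in every coordinate.

Let $[F]$ be the sum of $\sup_{j,z}|F_j(z)|$ and the Lipschitz constant of $F$. Note that $[H_tF]\le[F]$.

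Let $U(z)=(U_j(z))_j$ be a random smooth map with $U_j(z)\in\mathbb R^q$. Suppose it is always $K$-Lipschitz for the norm $(\sum_j\tau_j\|U_j\|^2)^{1/2}$. For $C^1$ functions $\Delta_j$ with polynomially bounded gradients,

$$\big[(\mathbb E\Delta_j(U_j))_j\big]\le(1+K)\sup_{j,z}\Big\|\,|\Delta_j(U_j(z))|+\|\nabla\Delta_j(U_j(z))\|\,\Big\|_{L^2}.\tag{3}$$

Indeed, in a unit direction $e$, Cauchy–Schwarz gives $(\partial_e\mathbb E\Delta_j(U_j))^2\le\mathbb E\|\nabla\Delta_j(U_j)\|^2\,\mathbb E\|\partial_eU_j\|^2$. Multiply by $\tau_j$ and sum over $j$.

Call $F$ *simple of size $b\ge1$* if $F_j(z)=\mathbb E\psi_j(U_j(z))$ with

$$U(z)=\big(v_{t_1}(z+Z_1),\dots,v_{t_q}(z+Z_q)\big),$$

where $q,t_1,\dots,t_q\le b$, the shifts $Z_a$ are jointly Gaussian (possibly degenerate), and each $\psi_j$ is smooth with first and second partial derivatives bounded by $b$.

Call a quantity *controlled* if it is at most $\exp^{(h_1)}(b)$ for some $h_1$ depending only on $h$. The Lipschitz constant of a simple map is controlled.

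**Claim.** *If $F$ is simple of size $b$, there is a simple $F'$ of controlled size with $[H_bF'-F]\le1/b$.*

We make three approximations, each with error at most $1/(3b)$.

*Smoothing.* Convolve each $\psi_j$ with a narrow product kernel, built from a Schwartz function of integral one with compactly supported Fourier transform. At a suitable width, whose reciprocal is controlled, the result $\tilde\psi_j$ is so close to $\psi_j$ in value and gradient that (3) bounds the change in $F$ by $1/(3b)$. Bernstein's inequality for band-limited functions gives $\|D^\ell\tilde\psi_j\|\le L^\ell$ for all $\ell\ge1$, with $L\ge1$ controlled.

*Taylor expansion at a noisy center.* For an integer $r$ to be chosen, let $s_0=2b$ and $s_1=\dots=s_r=2rb$. Since $\sum_\ell1/s_\ell=1/b$, the matrix $\operatorname{diag}(s_\ell)-b\mathbf 1\mathbf 1^\top$ is positive semidefinite. Let $Z'_0,\dots,Z'_r$ be fresh centered Gaussian vectors having this covariance, independently in each of the $N$ coordinates. Put

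$$W^\ell(z')=\big(v_{t_a+s_\ell}(z'+Z'_\ell+Z_a)\big)_{a\le q}.$$

At $z'=z+\sqrt b\,g$, the points $z'+Z'_\ell$ are independent with laws $N(z,s_\ell I)$. So, given $Z$, the $W^\ell$ are independent and each has mean $U(z)$. Define

$$\Psi^\infty_j(c,w_1,\dots,w_r)=\sum_{\ell=0}^r\frac1{\ell!}D^\ell\tilde\psi_j(c)[w_1-c,\dots,w_\ell-c].$$

Given $Z$ and $W^0$, the mean of $\Psi^\infty_j(W_j^0,\dots,W_j^r)$ is the degree-$r$ Taylor polynomial of $\tilde\psi_j$, centered at $c=W^0_j$ and evaluated at $u=U_j(z)$. Summing the tail of the Taylor series shows that the remainder $\Delta_j(c,u)$ satisfies

$$|\Delta_j|+\|\nabla\Delta_j\|\le4L\,2^{-r}e^{2L\|u-c\|}.$$

By (F1), $\mathbb Ee^{4L\|U_j-W_j^0\|}$ has a controlled bound. So does the Lipschitz constant of $(W^0,U)$. Neither bound depends on $r$, because $s_0$ does not. By (3), a controlled $r$ therefore makes the error at most $1/(3b)$.

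*Truncation.* Obtain $\Psi_j$ from $\Psi_j^\infty$ by replacing each $w_\ell-c$ with $\chi(w_\ell-c)$. Here $\chi$ is smooth, equals the identity on $[-M,M]$, and satisfies $|\chi(t)|\le\min(|t|,2M)$ and $|\chi'|,|\chi''|\le1$.

Put $\xi=\max_\ell\|w_\ell-c\|$. The difference $\Psi_j-\Psi_j^\infty$ and its gradient vanish when $\xi<M$. Elsewhere they are at most a controlled multiple of $(1+\xi)^r\le(1+\xi)^{r+1}/M$. With $r$ now fixed, (F1) gives a controlled bound on $\mathbb E(1+\xi)^{2r+2}$. By (3), a controlled $M$ makes the error at most $1/(3b)$.

Finally let $F'_j(z')=\mathbb E\Psi_j(W_j^0(z'),\dots,W_j^r(z'))$. The first two derivatives of $\Psi_j$ are controlled, so $F'$ is simple of controlled size. This proves the claim.

*Passing to the limit.* We use the classical Mittag-Leffler procedure of successive corrections. Smoothing each $\sigma_j$ gives a simple $F^0$ within $\delta/2$ of $(\sigma_j(v_j))_j$ in every coordinate. Its size $b_0$ depends only on $\delta$, and we may take $b_0\ge4/\delta$.

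The claim gives simple maps $F^i$ of sizes $b_i$, where $b_{i+1}=\exp^{(h_1)}(b_i)\ge2b_i$ and $[H_{b_i}F^{i+1}-F^i]\le1/b_i$. Put $S_i=b_0+\dots+b_{i-1}$ and

$$v'_s=\lim_{i\to\infty}H_{S_i-s}F^i.$$

Consecutive terms differ by at most $1/b_i$ in $[\cdot]$, and $\sum_i1/b_i\le\delta/2$. So the limit is uniform, $H_tv'_{s+t}=v'_s$, and $v'_0$ is within $\delta/2$ of $F^0$ in every coordinate.

Let $i$ be the least index with $S_i\ge s$. The Lipschitz constant of $v'_s$ exceeds that of $F^i$ by at most $1$. Either $i\le1$ or $b_{i-2}<s$, so $b_i\le\exp^{(2h_1)}(\max(s,b_0))$. Hence $v'$ is $h'$-tame for some $h'=h'(h,\delta)$. ∎

## Appendix D. Proof of Theorem 6

Write $I=[-\frac14,\frac14]$ and $\theta(r)=1/\log^3r$.

**Lemma 11** (Hiding a block). *Let $M\ge16$ be an integer and $r\ge r_0(M)$. There are a random encoding $\mathrm{Enc}:I^r\to I^{Mr}$ and a decoder $\mathrm{Dec}(x)=\Lambda(Dx)$ with the following properties.*

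1. *The function $\Lambda$ is $1$-Lipschitz and piecewise linear, with finitely many pieces, and depends only on $M$. The matrix $D$ satisfies $\|Dx\|_r\le2M\|x\|_{Mr}$.*
2. *For every $s\in I^r$, $\mathbb E\|\mathrm{Dec}(\mathrm{Enc}(s))-s\|_r^2\le C/M$.*
3. *A simulator answers adaptive queries to the entries of $\mathrm{Enc}(s)$ with exactly the correct law. It has no access to $s$ until it "opens" the block, at which point it reads all of $s$. For every $s$ and every query strategy, it opens during the first $\theta(r)Mr$ queries with probability at most $1/r$.*

The lemma is proved in Appendix D.1. Below, $N$ is a large power of two, and implicit constants may depend on $k$.

**Step 1: a layered encoding.** Let $J=2k+2$ and $r_J=r_{J-1}=N$. For $1\le i\le k$, let $r_{J-2i}=r_{J-2i-1}$ be the least power of two that is at least $(\log^{(i)}N)^8$. Put $\theta_j=\theta(r_j)$ and $\theta_{J+1}=\theta_J$. Then, for $j<J$,

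$$r_j\theta_{j+1}\theta_{j+2}\to\infty\quad\text{as }N\to\infty.\tag{4}$$

Start at level $J$ with the input $\pm\frac14\mathbf 1\in I^N$. Level $j$ splits its $N_j$ inputs into blocks of size $r_j$ and encodes them independently by Lemma 11, with $M=M_j$ a power of two. Its $N_{j-1}=M_jN_j$ outputs are the inputs of level $j-1$. Call the final output $x\in I^{N_0}$.

Between levels we regroup through an expander, an idea from Alon et al. (1995). For $j<J$, identify the $N_j$ inputs of level $j$ with the edges of the $r_j$-regular graph in (F2). Each right vertex is an input block of level $j$. Each output block of level $j+1$ is a group of $M_{j+1}r_{j+1}/r_j$ left vertices.

Applying the decoders in reverse order recovers the input with expected root mean square error at most

$$\sum_j\sqrt{C/M_j}\prod_{i>j}2M_i.$$

Choose the constants $M_J,M_{J-1},\dots,M_1$ in this order so that the sum is at most $10^{-3}$. Let $\Phi(x)$ be the average entry of the decoded vector. With probability at least $0.99$, $\Phi(x)\ge0.15$ for the input $+\frac14\mathbf 1$, and $\Phi(x)\le-0.15$ for the input $-\frac14\mathbf 1$.

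**Step 2: the sign is hidden.** Consider an algorithm that reads at most $pN_0$ entries of $x$, where $p=O(1/\log^{(k)}N)$. Answer its queries with the simulators. When a block opens, it obtains its inputs by querying the level above. Let $\beta_j$ be the final fraction of open blocks at level $j$.

The simulators are exact, so we may analyze level $j$ as if its inputs were drawn in advance. Given those inputs, its simulators are independent, and each faces a randomized adaptive strategy. Call a block *early* if it opens during its first $\theta_jM_jr_j$ queries. By property 3 and Markov's inequality, with probability $0.99$ the fraction of early blocks is at most $100J/r_j$ at every level $j$. Assume this event.

For large $N$,

$$\beta_1\le p/\theta_1+100J/r_1\le\theta_2/2.$$

Suppose $\beta_j\le\theta_{j+1}/2$. For a random block of level $j+1$, consider the fraction of its outputs that are read. It has mean $\beta_j$, and by (F2) its variance is at most $4\beta_j/r_j$. Chebyshev's inequality and (4) give

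$$\beta_{j+1}\le\frac8{r_j\theta_{j+1}}+\frac{100J}{r_{j+1}}\le\frac{\theta_{j+2}}2.$$

By induction $\beta_J<1$, so the single top block stays closed. Executions in which it stays closed do not depend on the input. The algorithm's two output distributions are therefore within total variation distance $0.01$.

**Step 3: a norm-preserving form of the decoder.** Put $a=(x,\sqrt{1-x^2},\mathbf 1)\in\mathbb R^{3N_0}$, so that $\|a\|^2=2N_0$. The map $\rho(u)=(u_+,(-u)_+)$ preserves norms and is $1$-Lipschitz. We claim that there are linear isometries $U_i$ between spaces of dimension $\Theta(N)$, a vector $e$ with $\|e\|\le1$, and a constant $\Gamma$, such that

$$h^\star_0=a,\qquad h^\star_i=\rho(U_ih^\star_{i-1}),\qquad \Phi(x)=\Gamma\langle e,h_J^\star\rangle/\sqrt N.$$

To see this, write each $\Lambda$ as a fixed linear combination of shifted ReLUs, and carry the vector $\mathbf 1$ along to supply the shifts. The decoder then alternates ReLUs with linear maps of norm $O(1)$. By homogeneity, each such map $A$ can be scaled to have norm at most $1$. It is then the first block of the isometry $u\mapsto(Au,(I-A^\top A)^{1/2}u)$.

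**Step 4: the data matrix.** Fix a small $\gamma$, and take $E$ from (F3) for the dimension of $h_J^\star$. The weight vector is $w=(h_0,\dots,h_J,b)$. Let $\omega$ be the average of the last $N_0$ entries of $h_0$. The rows of $X$ are the following linear forms in $w$.

| Rows | Labels |
|---|---|
| $\pm h_0$ | $(\pm a)_+$ |
| $(U_ih_{i-1},-U_ih_{i-1})-h_i$, for $1\le i\le J$ | $0$ |
| $\pm Eh_J/\sqrt N-b$ | $0$ |
| $N$ copies of $\operatorname{avg}(b)-(1+\gamma)\sqrt{2N_0/N}\,\omega$ | $0$ |
| $N$ copies of $-\langle e,h_J\rangle/\sqrt N$ | $0$ |

The matrix has $\Theta(N)$ rows and columns and does not depend on $x$. Each label depends on at most one entry of $x$. A zero label asks its form to be nonpositive.

If $\Phi(x)\ge0$, then $h_i=h_i^\star$ and $b=|Eh_J^\star|/\sqrt N$ give zero loss, with $\|Xw\|_n\le R$ for a constant $R\ge1$.

Now suppose that $\Phi(x)\le-0.15$ and that some $w$, of any norm, has loss at most $\varepsilon$. Define

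$$h'_0=a,\qquad h'_i=\max\{h_i,(U_ih'_{i-1},-U_ih'_{i-1})\}.$$

The first two groups of rows give $\|h'_i-h_i\|=O_\gamma(\sqrt{\varepsilon N})$. The next two groups, with (F3), give

$$\|h'_J\|\le(1+\gamma)\|a\|+O_\gamma(\sqrt{\varepsilon N}).$$

For real numbers $t\ge u$ we have $t^2\ge u_+^2+(t-u_+)^2$. Therefore

$$\|h'_i\|^2\ge\|h'_{i-1}\|^2+\|h'_i-\rho(U_ih'_{i-1})\|^2.$$

Summing over $i$ and using the Lipschitz property of $\rho$,

$$\|h_J-h_J^\star\|^2\le\big(O(\gamma)+O_\gamma(\sqrt\varepsilon)\big)N.$$

Choose $\gamma$ small, and then $\varepsilon$ small. It follows that $-\langle e,h_J\rangle/\sqrt N\ge0.1/\Gamma$. The last group of rows then contributes a loss bounded below independently of $\varepsilon$, which is a contradiction for small $\varepsilon$. Hence $\mathsf{OPT}_\infty\ge\varepsilon$.

A test would therefore distinguish the two inputs, and by Step 2 it needs more than $pN_0$ labels. Dividing the labels by $R$ makes the radius $1$ and replaces $\varepsilon$ by $\varepsilon/R^2$. For general $d$, take the largest $N$ that fits and add zero columns. ∎

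### D.1 Proof of Lemma 11

**Construction.** Let $\nu$ be the probability density proportional to $(\sin(\pi t/8)/t)^8$. It is entire, its Fourier transform is supported in $[-\pi,\pi]$, and

$$|\nu(t+i\lambda)|\le Ce^{\pi|\lambda|}(1+|t|)^{-8}.$$

By Poisson summation, the weights $\nu(t)$ for $t\in s+\mathbb Z$ form a probability distribution $\nu_s$ of mean zero. Its fourth moment is at most $C$.

Put $q=\lfloor\theta(r)Mr\rfloor$ and $L_\ell=\log(er/\ell)$. We need a matrix $G\in\mathbb R^{Mr\times r}$ whose least singular value is at least $\sqrt{Mr}/2$, whose rows have squared norm at most $2r$, and whose row submatrices satisfy

$$\|G_Sv\|^2\le C_1\ell r/L_\ell\tag{5}$$

for all $|S|=q$ and all $v\in\{0,\pm1\}^r$ with $\ell\ge1$ nonzero entries. Here $C_1$ is absolute.

A standard Gaussian matrix has these properties with high probability for large $r$. The first two are standard. For (5), note that $\|G_Sv\|^2/\ell$ is a $\chi^2_q$ variable. A union bound over $S$ and $v$ bounds it by $C(q\log(eMr/q)+\ell L_\ell)$. The first term is at most $r/\log r$ for large $r$, and $\ell L_\ell^2\le Cr$.

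To encode $s$, draw independent $t_i\sim\nu_{s_i}$ and set

$$u=Gt/\sqrt r+\zeta g,$$

where $\zeta$ is an absolute constant fixed below. Let $\mathrm{Enc}(s)$ be $u/M$ clipped to $I$.

Let $D=M\sqrt r\,G^+$, where $G^+$ is the pseudoinverse. On $[-M,M]$, let $\Lambda$ be the triangle wave of period $1$ that equals the identity on $I$, and set $\Lambda=0$ elsewhere. Property 1 follows.

**Decoding.** Each $u_j$ has fourth moment at most $C$, so clipping contributes mean square error at most $C/M^2$ to the recovery of $t$. The Gaussian noise contributes at most $4\zeta^2/M$. Finally, $\Lambda(t_i)=s_i$ unless $|t_i|>M$, which has probability at most $C/M^2$. This proves property 2.

**Comparing densities.** We simulate queries to $u$, which reveal at least as much as queries to $\mathrm{Enc}(s)$. The argument is related to lattice smoothing (Micciancio and Regev, 2007).

Fix a deterministic strategy that makes $q$ distinct queries. Its transcript $\mathsf h\in\mathbb R^q$ determines the queried set $S$. Let $\phi$ be the $N(0,\zeta^2I_q)$ density. Poisson summation gives the density of the transcript as

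$$p_s(\mathsf h)=\sum_{m\in\mathbb Z^r}c_m(\mathsf h)e^{-2\pi i\langle m,s\rangle},$$

$$c_m(\mathsf h)=\int e^{2\pi i\langle m,t\rangle}\,\phi\big(\mathsf h-G_St/\sqrt r\big)\prod_j\nu(t_j)\,dt.$$

The bounds below show that the series converges absolutely. For each real $t$, the factor $\phi$ integrates to one over transcripts, even though $S$ is adaptive. In particular $\int c_0=1$.

Let $m$ have $\ell\ge1$ nonzero entries. Put $\lambda=C_2L_\ell$ for a large absolute constant $C_2$, and fix $\zeta^2=C_1C_2$. Shift the contour from $t$ to $t+i\lambda\operatorname{sgn}(m)$. By (5), the modulus of $\phi$ grows by a factor of at most $e^{\lambda\ell}$, whatever $S$ is. Hence

$$\int|c_m|\le e^{-2\pi\lambda\|m\|_1}\,e^{\lambda\ell}\,(Ce^{\pi\lambda})^\ell\le C^\ell e^{-2\lambda\|m\|_1}.$$

We have $\binom r\ell\le e^{\ell L_\ell}$ and $\ell L_\ell\ge\log r$. So, for large enough $C_2$,

$$\sum_{m\ne0}\int|c_m|\le\sum_{\ell=1}^r\big(3Ce^{(1-2C_2)L_\ell}\big)^\ell\le\sum_{\ell=1}^r2^{-\ell}e^{-\ell L_\ell}\le\frac1r.$$

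It follows that $\int\inf_sp_s\ge1-1/r$ for every strategy.

**The simulator.** For a history $\mathsf h$ of queried positions and answers, let $p_s(\mathsf h)$ be the joint density of those coordinates of $u$. Put $\mu(\mathsf h)=\inf_sp_s(\mathsf h)$ for histories of length at most $q$, and $\mu=0$ for longer ones. For any next query, $\int\mu(\mathsf h,a)\,da\le\mu(\mathsf h)$.

While closed, the simulator answers $a$ with density $\mu(\mathsf h,a)/\mu(\mathsf h)$, and it opens with the remaining probability. From the moment it opens, it answers with density proportional to $p_s(\mathsf h,a)-\mu(\mathsf h,a)$.

By induction, each history is reached with total density $p_s(\mathsf h)$, and is reached in the closed state with density $\mu(\mathsf h)$. So the simulator is exact, and it stays closed for $q$ queries with probability at least $1-1/r$. Randomized strategies follow by averaging, and shorter ones by adding dummy queries. This proves property 3. ∎

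## Appendix E. Proof of Theorem 7

Take the matrix in (F4) with $K$ a large constant, and regard its rows as triples $e\subset[N]$. In the *planted* case, $\beta_e=\prod_{i\in e}z_i$ for a uniform $z\in\{\pm1\}^N$. In the *null* case, $\beta$ is uniform in $\{\pm1\}^{KN}$.

Any $cN$ entries of $\beta$ are uniform in both cases, so $cN$ adaptive queries cannot tell the cases apart. In the null case, with probability $1-o(1)$, every $z$ violates at least a third of the equations, by Hoeffding's inequality and a union bound.

**Unknown link.** Let $X$ be this matrix, and take $y=\beta$, $R=3$ and $B=1$. Some link in $\mathrm{Lip}$ has $f(\pm1)=\mp1$ and $f(\pm3)=\pm1$. It fits the planted case exactly, with $w=z$.

By (F5) and a net for the ball of $\mathcal V$, the predictions of all clipped models have a $0.1$-net of size $C^N$ in $\|\cdot\|_n$. In the null case, each net point has loss at least $1/2$ except with probability $e^{-KN/32}$. For large $K$, it follows that $\mathsf{OPT}_3(\mathrm{Lip})\ge1/4$ with probability $1-o(1)$.

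**Known non-monotone link.** There are $a<b$ with $f(a)=f(b)$ and $f(t)\ne f(a)$ on $(a,b)$. Put $\mu=(a+b)/2$ and $h=(b-a)/2$.

We first find a finite set $T$ with the following property. If $|\lambda|\le2$ and $f(\lambda t)=f(t)$ for all $t\in T$, then either $\lambda=1$, or $\lambda=-1$ and $f$ is even.

A point $t\ne0$ with $f'(t)\ne0$ excludes a punctured neighborhood of $1$, and also of $-1$ when $f$ is even. Every other $\lambda$ is excluded, together with a neighborhood, by some $t$. This is because $f(\lambda\,\cdot)=f$ with $|\lambda|\ne1$ would make $f$ constant. Compactness now gives $T$.

The weights are $w_0$, $(z_i)_{i\le N}$ and $(p_e)_e$. Put $s_e=\sum_{i\in e}z_i-2p_e$. When the $z_i$ are signs, exactly one sign $p_e$ makes $s_e$ a sign, and then $s_e=\prod_{i\in e}z_i$. Let $\ell$ range over the forms $z_i$, $p_e$ and $s_e$, and use the following rows.

| Rows | Labels |
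|---|---|
| $\mu w_0\pm h\ell$ | $f(a)$ |
| $(\mu+h/2)w_0\pm hs_e/2$ | $f(\mu+h/2\pm h\beta_e/2)$ |
| $MN$ copies of $tw_0$, for each $t\in T$ | $f(t)$ |

There are $O(N)$ weights, and we add zero columns to reach a given $d$. The labels are bounded, and each depends on at most one $\beta_e$. Cross terms cancel, so

$$\|Xw\|_n^2=\alpha w_0^2+\sum_\ell\alpha_\ell\,\ell^2,\qquad\alpha_\ell=\Theta(1/N).$$

Set $R^2=\alpha+\sum_\ell\alpha_\ell$, which does not depend on $N$. Choose the constant $M$ so large that $\|Xw\|_n\le R$ forces $|w_0|\le2$. In the planted case, $w_0=1$ and the planted signs give zero loss and norm exactly $R$.

Suppose that, along a sequence $N\to\infty$, the loss of some feasible $w$ tends to zero although every assignment violates a third of the equations. Pass to a subsequence, and replace $w$ by $-w$ if necessary when $f$ is even. The third group of rows then gives $w_0\to1$.

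Since $f\ne f(a)$ on $(a,b)$, the first group gives $|\ell|\ge1-o(1)$ for all but $o(N)$ forms. The norm constraint gives $\sum_\ell\alpha_\ell(\ell^2-1)\le o(1)$. Hence all but $o(N)$ forms are within $o(1)$ of $\pm1$.

Round the forms to signs. Each $z_i$ lies in boundedly many triples, so $s_e=\prod_{i\in e}z_i$ for all but $o(N)$ triples. Since $f(\mu)\ne f(b)$, the second group gives $s_e=\beta_e$ for all but $o(N)$ triples. The rounded assignment thus violates only $o(N)$ equations, a contradiction.

So in the null case $\mathsf{OPT}_R(\{f\})$ is at least a positive constant with probability $1-o(1)$. Any test therefore needs more than $cN=\Omega(d)$ labels. ∎
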